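# The Bit Cost of Consensus in Distributed Zeroth-Order Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication distributed optimization needs for agreement alone. All agents have the same data distribution and a two-point zeroth-order oracle, and they must bring the consensus error plus the optimality gap down to $\mathcal O(T^{-a})$ after $T$ iterations. Under strong convexity this takes no communication. Under the Polyak–Łojasiewicz (P–Ł) condition it does, once the condition number and the dimension $p$ exceed constants depending on $a$. For $a<1$, the cost is $\Theta(\log p)$ bits if $T$ is known and $\Theta(\log p\,\log\log T)$ bits if the bound must hold at all times. The rate $\mathcal O(1/T)$ at all times costs $\Theta(\log T)$ bits, whereas $\mathcal O(\log p\,\log\log T)$ bits suffice for a known $T$. The lower bounds cover interactive and event-triggered protocols.

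## I. INTRODUCTION

Messages in distributed optimization do two jobs. They pool information about the objective, and they make the agents settle on the same solution. If the objective is strongly convex and the data are identically distributed, the second job is free, because isolated agents approach the unique minimizer with mean squared error $\mathcal O(1/T)$. A P–Ł function can have a continuum of minimizers, so this argument fails.

Wang, Yi and Hong [1], building on [2], showed that their compressed zeroth-order algorithm CZSD keeps the consensus error plus the optimality gap at $\mathcal O(1/T)$ for all $T$ under the P–Ł condition. The heterogeneity assumption was removed in [3]. These methods send a message in every iteration, even when the data are identical. In that case one agent could instead optimize alone and announce its answer in $\mathcal O(p\log T)$ bits. Existing lower bounds do not say whether this is needed. They charge for combining different objectives [4] or for gaining accuracy from other agents' samples [5], [6].

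The closest work on agreement concerns reproducibility. Ahn et al. [7] bounded the deviation between independent runs on convex problems, and [8] obtained identical outputs from shared randomness. Topological arguments in [9], [10] show that *exact* agreement on a $p$-dimensional mean requires a list of order $p$ possible outputs. They give nothing for the approximate agreement studied here, which is free in mean estimation.

This leads to the following question: *When the agents have identical data, how many bits does consensus cost under the P–Ł condition?*

**Main Contributions:**

(i) For a known horizon, $m\log_2(p+1)$ bits give error $\mathcal O(T^{-1+e^{-m/(16\kappa)}})$, where $\kappa$ is the condition number. For the rate $\mathcal O(1/T)$, this replaces $p\log T$ bits by $\mathcal O(\kappa\log p\,\log\log T)$.

(ii) Any fixed exponent $a>0$ requires $\log_2p-\mathcal O(1)$ bits once $\kappa$ is large enough.

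(iii) For guarantees that hold at all times, as in [1, Theorem 2], we prove matching upper and lower bounds.

| Error | Known horizon (Theorem 1) | All times (Theorems 2, 3) |
|---|---|---|
| $\mathcal O(T^{-a})$, $a<1$ | $\Theta(\log p)$ | $\Theta(\log p\,\log\log T)$ |
| $\mathcal O(1/T)$ | $\Omega(\log p)$, $\mathcal O(\log p\,\log\log T)$ | $\Theta(\log T)$ |

These statements are for $T\to\infty$. The constants in the last entry may depend on all parameters, and those in the other three depend only on $a$ and $\kappa$. The constants in the error bounds depend on $n$ and $p$, and we claim no linear speedup.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|g\|_{C^1}=\sup|g|+\sup\|\nabla g\|$. TV is total variation distance, and $\mathbf e=(1,0,\dots,0)$. The positive constants $c,C$ may depend on the fixed problem parameters and on the constant in an assumed error bound. They never depend on $T$ or on the construction parameters $\rho,\epsilon,M$.

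**Organization:** Section II defines the model. Section III presents the algorithm and the lemmas, and Section IV states the theorems. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

There are $n\ge2$ agents, all solving
$$\min_{x\in\mathbb R^p}f(x)\triangleq\mathbb E_\xi[F(x,\xi)].$$

### A. Communication Protocols

In each iteration, each agent chooses two points and observes $F(\cdot,\xi)$ at both, for a fresh private sample $\xi$. The agents may then exchange messages, in any number of rounds. After iteration $T$, agent $i$ reports $x_{i,T}$. Agents have private coins and no common randomness. With $\bar x_T=\frac1n\sum_ix_{i,T}$, the worst-case error is
$$\mathcal E_T=\sup\ \mathbb E\Big[\frac1n\sum_{i=1}^n\|x_{i,T}-\bar x_T\|^2+f(\bar x_T)-f^*\Big],$$
where $f^*=\inf f$ and the supremum is over all instances satisfying Assumptions 1–3 below.

The *transcript* $\Pi_T$ records the content, sender, receiver and time of every message up to iteration $T$. The *bit cost* $B(T)$ is $\log_2$ of the number of values that $\Pi_T$ can take. Information conveyed by timing or silence is therefore counted.

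A family of protocols, one for each $T$, has *exponent $a$* if $\sup_TT^a\mathcal E_T<\infty$. If a single protocol satisfies this bound, we call it an *anytime* protocol with exponent $a$.

**Remark 1.** Our lower bounds allow every agent to see every message. In our upper bounds only agent 1 originates messages, at predetermined times. They can be relayed along a spanning tree of any connected network.

### B. Stochastic Zeroth-Order Gradient Estimator

For $\mu>0$ and $\zeta$ uniform on the unit sphere, let
$$g^z=\frac p\mu\big(F(x+\mu\zeta,\xi)-F(x,\xi)\big)\zeta .$$
Under Assumption 1, this estimator satisfies [1], [2]
$$\|\mathbb Eg^z-\nabla f(x)\|\le\ell\mu,\qquad \mathbb E\|g^z\|^2\le2p\,\mathbb E\|\nabla F(x,\xi)\|^2+\tfrac12p^2\mu^2\ell^2.\tag{1}$$

### C. Other Assumptions

**Assumption 1 (Smoothness).** Almost surely, $\nabla F(\cdot,\xi)$ is $\ell$-Lipschitz.

**Assumption 2 (Relaxed growth).** For all $x$, $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\eta^2\|\nabla f(x)\|^2+\sigma^2$.

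**Assumption 3 (P–Ł condition).** For all $x$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$. Also, $f(0)-f^*\le\Delta$.

The constants $\ell\ge\nu>0$, $\sigma,\Delta>0$ and $\eta\ge0$ are known, and $\kappa=\ell/\nu$. This is the P–Ł setting of [1] with zero heterogeneity.

## III. ALGORITHM AND ANALYSIS

### A. Algorithm Description

Put $\psi(x)=\sqrt{2(f(x)-f^*)/\ell}$ and $r_0=\sqrt{2\Delta/\ell}$. Suppose that the agents share a point with $\psi\le r$. They can estimate gradients to accuracy about $T^{-1/2}$, and a gradient step at most doubles their discrepancy. So they can take order $\log(r\sqrt T)$ silent steps and still be close enough to round to a common point.

For the rounding we use the shifted grids of Hoza and Klivans [11]. The resulting doubly logarithmic schedule resembles those used for learning with few switches [12].

> **Algorithm 1: One stage of Descend-and-Round**
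>
> **Input:** a horizon $T$, a radius $r\le r_0$, and a starting point for each agent.
>
> 1. **Parameters:** Set $\lambda=r\sqrt T$ (the *slack*), $k=\lceil\frac14\ln\lambda\rceil$, and
> $$r'=e^{-k/(4\kappa)}r,\qquad b=\frac{r'}{5\kappa\sqrt p},\qquad u=\frac{2^{-k}b}{5(p+1)}.$$
> 2. **Descent:** Each agent repeats the following $k$ times.
>    - Draw $\lfloor T/\sqrt\lambda\rfloor$ copies of $g^z$ at the current point, with $\mu=u/2$.
>    - Average them in groups of size $\lceil C_0/u^2\rceil$, and let $\hat g$ be the coordinatewise median of the averages.
>    - Subtract from the current point the projection of $\hat g/\ell$ onto the ball of radius $2r$ about the origin.
> 3. **Communication:** For $j=0,\dots,p$, let $\mathcal G_j$ be the grid of cubes of side $b$, shifted by $jb/(p+1)$ in every coordinate. Agent 1 announces the least $j$ for which its point is at distance at least $b/(2(p+1))$ from the boundary of its cube.
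> 4. **Rounding:** Each agent moves to the center of its cube in $\mathcal G_j$.
>
> **Output:** the new points and the radius $r'$.

The constant $C_0$ is chosen in the proof of Lemma 1. Step 3 is always possible, because each of the $p$ coordinates rules out at most one of the $p+1$ grids. Note also that
$$r'\le e^{-1/(4\kappa)}r,\qquad r'\sqrt T\le\lambda^{1-1/(16\kappa)}.\tag{2}$$

### B. Component Lemmas

**Lemma 1 (One stage).** There is a constant $\lambda_*\ge e$ such that the following holds when $\lambda\ge\lambda_*$. The stage takes at most $T\lambda^{-1/4}$ iterations and moves each agent by at most $3\lambda^{1/4}r$. If the agents start at a common point with $\psi\le r$, then with probability at least $1-\lambda^{-12}$ they finish at a common point with $\psi\le r'$.

A *run* with horizon $T$ consists of consecutive stages with that horizon, each of slack at least $\lambda_*$. By (2), we can enlarge $\lambda_*$ so that every run takes at most $T/2$ iterations.

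**Lemma 2 (Chain of stages).** Suppose that the reported points come from $m$ stages starting at the origin, with radii $r_0,\dots,r_m$ and possibly different horizons. Suppose that the slacks satisfy $\lambda_*\le\lambda_j\le r_j\sqrt T\le\lambda_j^3$ for $j<m$. Then the error is at most $C(r_m^2+1/T)$.

### C. Hard Instances

The lower bounds use objectives whose minimizers form long, tightly folded curves. We slide a periodic pattern of folds along a curve. After one period the objective is the same as before, so the agents must return to the same answer. Creeping back through the folds takes too long. Their answer must therefore jump, and a jump has to be coordinated.

Fix $q\ge3$ and write points of $\mathbb R^q$ as $(s,y)\in\mathbb R\times\mathbb R^{q-1}$. A smooth map $Y:\mathbb R^q\to\mathbb R^{q-1}$ is *$L$-regular* on a set if, on that set, the $q-1$ singular values of $DY$ lie in $[1/L,L]$ and $\|Y\|\,\|D^2Y\|\le L$. When no set is named, we mean all of $\mathbb R^q$.

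**Lemma 3 (Long curve).** There is $L_0=L_0(q)$ such that, for every $\epsilon\in(0,1)$, some $L_0$-regular map $W$ has these properties:

(a) $W(x+\mathbf e)=W(x)$ and $\|D^2W\|\le L_0/\epsilon$.

(b) $W(s,y)=y$ if $\|y\|\ge1$, and $\|W(s,y)\|<1$ otherwise.

(c) The zero set of $W$ has length $\Lambda\ge\epsilon^{2-q}$ per period.

The curve is a smooth finite version of Whitney's arc [13]. For general links between P–Ł functions and nonlinear least squares, see [14].

Put $L=10L_0$. Call $Y$ *$\rho$-admissible* if it is $L$-regular and, on $\{\|Y\|<\rho\}$, it is $5L_0$-regular with $\|D^2Y\|\le1/\rho$. This property persists when $\rho$ decreases. The next lemma lets us add finer folds repeatedly without increasing $L$.

**Lemma 4 (Sliding refinement).** There is $c_0=c_0(q)\in(0,1)$ such that the following holds. Let $Y$ be $\rho$-admissible with $\rho\le1$, and let $\epsilon\in(0,1)$. Then there is a family $(Y^\theta)_{\theta\in\mathbb R}$ with $Y^{\theta+1}=Y^\theta$ and these properties:

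(a) $Y^\theta$ is $c_0\rho\epsilon$-admissible, and $\|Y^\theta\|\le\max\{\|Y\|,\rho\}$ pointwise.

(b) With $g=\|Y\|^2$ and $g^\theta=\|Y^\theta\|^2$,
$$\|g^\theta-g\|_{C^1}\le C\rho,\qquad\|g^\theta-g^{\theta'}\|_{C^1}\le C\rho|\theta-\theta'|.$$

(c) There is a real function $\tau$ on $\{(x,\theta):\|Y^\theta(x)\|\le c_0\rho\epsilon\}$ with $\tau(x,\theta+1)=\tau(x,\theta)-1$. For two pairs in this set with $\|x-x'\|\le c_0\rho\epsilon$ and $|\theta-\theta'|\le c_0\epsilon$,
$$|\tau(x,\theta)-\tau(x',\theta')|\le\epsilon^{q-1}.$$

Let $x^1,\dots,x^d\in\mathbb R^q$ be disjoint blocks of $x\in\mathbb R^p$. Put $\rho_*=\min\{1,\sqrt{2\Delta/(\nu L^2d)}\}$. For $\rho\le\rho_*$, a *$\rho$-admissible objective* is a function
$$f(x)=\frac{\nu L^2}2\sum_{l=1}^d\|Y_l(x^l)\|^2,$$
where each $Y_l$ is $\rho$-admissible and $\|Y_l(0)\|\le\rho_*$. The *straight* objective has $Y_l(s,y)=y$ for all $l$.

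Regularity gives $\|\nabla f\|^2\ge2\nu f$ and $\|\nabla^2f\|\le2\nu L^4$. Also $f(0)\le\Delta$, and $f^*=0$ by Lemma 8 in the Appendix. For the lower bounds we assume
$$\kappa\ge\kappa_0(q)\triangleq4L^4,$$
so that $f$ is $\ell/2$-smooth.

**Lemma 5 (Indistinguishability).** There is one additive noise model with which all admissible objectives satisfy Assumptions 1–3 and the following holds. If a protocol is executed for $t$ iterations from the same state on $f$ and on $f'$, then the two laws of the execution are within TV distance $C\sqrt t\,\|f-f'\|_{C^1}$.

We use this noise from now on and write $P_f$ for the law of the execution. Let $\epsilon\in(0,1)$ and an integer $M$ satisfy
$$M\epsilon\ge1/c_0,\qquad4dM^2\epsilon^{q-1}<1.\tag{3}$$
Given a $\rho$-admissible $f$ and $v\in\mathbb Z^d$, define $f_v$ by replacing each $Y_l$ with $Y_l^{v_l/M}$. The family $(f_v)$ is $M$-periodic in each coordinate of $v$. Call $v,v'$ *adjacent* if $\|v-v'\|_\infty\le1$, allowing $v=v'$.

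**Lemma 6 (Labeling).** There is a constant $c_1$ such that the following holds with $h=c_1\rho\epsilon$. Assign labels $\iota(v)$ and points $z(v)\in\mathbb R^p$, both $M$-periodically. Suppose that for all adjacent $v,v'$ with equal labels, some $x$ satisfies
$$\|x-z(v)\|\le h,\qquad\|x-z(v')\|\le h,\qquad f_v(x)\le h^2.$$
Then more than $1+d/2$ labels occur.

**Lemma 7 (Branching).** There is a constant $C_1$ such that the following holds. Let $0\le t<t'$ and $2^{B(t')}\le N<\infty$. Let $f$ be $\rho$-admissible with $P_f(\Pi_t=\pi)\ge w>0$, and put $w'=w/(2N)$. Suppose that (3) holds and
$$C_1\rho\sqrt t\le w,\qquad C_1\rho\sqrt{t'}\le w'M,\qquad C_1\sqrt{\mathcal E_{t'}/w'}\le\rho\epsilon.\tag{4}$$
Then $\pi$ has more than $1+d/2$ distinct extensions to time $t'$, each having probability at least $w'$ under some $c_0\rho\epsilon$-admissible objective.

Lemmas 1–7 are proved in Appendix B.

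## IV. MAIN RESULTS

For $a\in(0,1]$, put $q=\lfloor4/a\rfloor+2$ and $d=\lfloor p/q\rfloor$. Part (i) of each theorem holds for all $p$ and $\kappa$. Part (ii) assumes $p\ge q$ and $\kappa\ge\kappa_0(q)$.

When the horizon is known, every exponent below one has a cost independent of $T$.

**Theorem 1 (Known horizon).**

(i) For all $m$ and $T$, there is a protocol with
$$B(T)\le m\log_2(p+1),\qquad\mathcal E_T\le CT^{-1+e^{-m/(16\kappa)}},$$
where $C$ does not depend on $m$. In particular, $m=\lceil16\kappa\ln\ln T\rceil$ gives $\mathcal E_T=\mathcal O(1/T)$.

(ii) Every family of protocols with exponent $a$ has $B(T)>\log_2(1+d/2)$ for all large $T$.

*Proof.* See Appendix C.

**Remark 2.** Part (ii) applies even to rates such as $T^{-0.01}$, although each agent alone can reach an optimality gap of $\mathcal O(1/T)$. The cost is entirely due to agreement.

If the guarantee must hold at all times, the agents can never stop communicating.

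**Theorem 2 (Anytime, $a<1$).**

(i) Some anytime protocol with exponent $a$ satisfies
$$\limsup_{T\to\infty}\frac{B(T)}{\ln\ln T}\le\frac{\big\lceil16\kappa\ln\frac2{1-a}\big\rceil}{\ln\frac{1+a}{2a}}\,\log_2(p+1).$$

(ii) Every anytime protocol with exponent $a$ satisfies
$$\liminf_{T\to\infty}\frac{B(T)}{\ln\ln T}\ge\frac{\log_2(1+d/2)}{\ln(2/a-1)}.$$

*Proof.* See Appendix D.

At the exponent attained by CZSD, the cost is exponentially larger.

**Theorem 3 (Anytime, $a=1$).**

(i) Some anytime protocol with exponent $1$ has $B(T)=\mathcal O(\log T)$.

(ii) Every anytime protocol with exponent $1$ has $B(T)=\Omega(\log T)$.

*Proof.* See Appendix E.

**Remark 3.** Part (ii) applies already in dimension six. Its proof bounds the entropy of the transcript, so it also applies to the expected length of any prefix-free encoding. No compressor or triggering rule can give the guarantee of [1, Theorem 2] with $o(\log T)$ bits, even for identical data.

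## V. CONCLUSIONS

The P–Ł condition gives a single agent the same rate in $T$ as strong convexity, but it gives consensus a communication cost. We determined the order of that cost in three of the four regimes. For the rate $\mathcal O(1/T)$ with a known horizon, a factor $\log\log T$ separates our bounds. We have also not determined the dependence on $\kappa$ or optimized the threshold $\kappa_0$.

## APPENDIX

### A. Useful Lemmas

**Lemma 8.** Let $Y$ be $L$-regular, for any $L\ge1$, with $\|D^2Y\|\le H$. Then $\Gamma=Y^{-1}(0)$ is the image of an injective unit-speed curve $\gamma:\mathbb R\to\mathbb R^q$ with $\|\gamma''\|\le LH$, and $\operatorname{dist}(x,\Gamma)\le L\|Y(x)\|$.

Each $x$ at distance less than $1/(2LH)$ from $\Gamma$ has a unique nearest point $\gamma(\alpha_Y(x))$. The function $\alpha_Y$ is smooth there, and
$$\nabla\alpha_Y=\frac{\gamma'}{1-\langle x-\gamma,\gamma''\rangle},\qquad\|\nabla\alpha_Y\|\le2.\tag{5}$$

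*Proof.* Along the flow $\dot x=-DY^\top(DY\,DY^\top)^{-1}Y$, the vector $Y$ decays as $e^{-t}$ and the speed is at most $L\|Y\|$. This gives the distance bound. The flow converges locally uniformly, so its limit is a continuous retraction of $\mathbb R^q$ onto $\Gamma$. Thus the properly embedded one-dimensional manifold $\Gamma$ is connected and is not a circle. Differentiating $Y(\gamma)=0$ twice bounds $\gamma''$.

For $z,z'\in\Gamma$, Taylor's formula gives $\|DY(z)(z'-z)\|\le\frac H2\|z'-z\|^2$. So the component of $z'-z$ normal to $\Gamma$ at $z$ has norm at most $\frac{LH}2\|z'-z\|^2$. If both points are nearest to $x$, then
$$\|z'-z\|^2=2\langle x-z,z'-z\rangle\le LH\|x-z\|\,\|z'-z\|^2,$$
which forces $z=z'$. This is Federer's reach argument [15]. Implicit differentiation of $\langle x-\gamma,\gamma'\rangle=0$ gives (5). ∎

**Lemma 9.** Let $f^*=0$ and $z_f(\pi)=\mathbb E_f[\bar x_t\mid\Pi_t=\pi]$. The event
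$$\mathcal B_f=\{\|\bar x_t-z_f(\Pi_t)\|>h\ \text{ or }\ f(\bar x_t)>h^2\}$$
has probability at most $\mathcal E_t/h^2$.

*Proof.* Each agent acts on its own samples and coins and on the preceding transcript. So $\{\Pi_t=\pi\}$ is a product event over the agents, and their reports are independent conditionally on it. Writing Var for the trace of the conditional covariance, we get
$$\mathbb E\Big[\frac1n\sum_i\|x_{i,t}-\bar x_t\|^2\,\Big|\,\Pi_t\Big]\ge\frac{n-1}{n^2}\sum_i\operatorname{Var}(x_{i,t})=(n-1)\operatorname{Var}(\bar x_t).$$
Hence $\mathbb E[\|\bar x_t-z_f(\Pi_t)\|^2+f(\bar x_t)]\le\mathcal E_t$. Apply Markov's inequality. ∎

### B. Proofs of Lemmas 1–7

**1) Proof of Lemma 1.** The bounds on time and movement follow from $k\le\lambda^{1/4}$.

Smoothness gives $\|\nabla f\|\le\ell\psi$, so $\psi$ is 1-Lipschitz. The map $G(x)=x-\nabla f(x)/\ell$ is 2-Lipschitz, and the P–Ł condition gives $\psi(G(x))\le e^{-1/(2\kappa)}\psi(x)$. For the common starting point $z$, it follows that
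$$\psi(G^k(z))\le e^{-1/(4\kappa)}r'\le\Big(1-\frac1{5\kappa}\Big)r'.$$

Call a step *accurate* if $\|\hat g-\nabla f\|\le\ell u$. By induction, after $j\le k$ accurate steps an agent is within $(2^j-1)u$ of $G^j(z)$. Indeed, such a point has $\psi\le2r$, so the exact step lies in the ball of radius $2r$ and the projection does not increase the error.

At these points, (1) bounds the bias by $\ell u/2$ and the second moment by a constant. Choose $C_0$ so that each group average is within $\ell u/(2\sqrt p)$ of its mean with probability at least $3/4$. The step is accurate if this holds for more than half of the groups.

Since $2e^{1/4}<e$, we have $u\ge ce^{-k}r\ge c\lambda^{-1/4}r$. So there are at least $c\lambda$ groups when $\lambda_*$ is large. By Hoeffding's inequality, all steps of all agents are accurate except with probability at most $nke^{-c\lambda}\le\lambda^{-12}$.

In that case every agent is within $b/(5(p+1))$ of $G^k(z)$. All agents and $G^k(z)$ then lie in the same cube of the announced grid. Its center is within $r'/(10\kappa)$ of $G^k(z)$, so it has $\psi\le r'$. ∎

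**2) Proof of Lemma 2.** If all stages succeed, the error is at most $\ell r_m^2/2$. Put $\hat\lambda_j=r_j\sqrt T$. Stage $j$ is the first to fail with probability at most $\lambda_j^{-12}\le\hat\lambda_j^{-4}$.

On that event, all agents finish within $\sum_{i\ge j}3\hat\lambda_i^{1/4}r_i\le C\hat\lambda_j^{1/4}r_j$ of a common point with $\psi\le r_j$. The error is then at most $C\hat\lambda_j^{5/2}/T$. By (2), failures contribute at most $\frac CT\sum_{j<m}\hat\lambda_j^{-3/2}\le C/T$ in total. ∎

**3) Proof of Lemma 3.** Let $Q=(0,1)\times\{\|y\|<1\}$. For small $\beta$, order $\beta^{-q}$ translates of $\beta Q$ fit with disjoint closures inside $(0,1)\times\{\|y\|<1/2\}$. Fix $\beta<1/2$ and $J\ge\beta^{1-q}$ such translates $Q_i=o_i+\beta Q$. Let $y_i$ be the $y$-component of $o_i$.

We build two diffeomorphisms, both compactly supported in $Q$.

- Choose distinct numbers $s_i$ in the $s$-ranges of the $Q_i$. Choose cutoffs $\chi_i$ equal to one on $\overline{Q_i}$, with disjoint supports in $Q$. Let $\Theta_1$ be the flow of $-\sum_i\chi_i\,(s-s_i)\mathbf e$ for a long time. It preserves $y$ and sends each $\overline{Q_i}$ into a slab $\{s\in I_i\}$, where the closed intervals $I_i\subset(0,1)$ are disjoint.
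- Choose a smooth $v(s)$, compactly supported in $(0,1)$, with $v=y_i$ on $I_i$. Choose a cutoff $\chi(y)$ supported in $\{\|y\|<1\}$ and equal to one on $\{\|y\|\le1/2\}$. Let $\Theta_2$ be the time-one flow of $(0,-\chi(y)v(s))$.

Let $W_1$ be the $y$-component of $\Theta_2\circ\Theta_1$. It equals $y-y_i$ on $Q_i$, equals $y$ off a compact subset of $Q$, and has norm below one on $Q$. By compactness there is $L_0$ such that $W_1$ is $L_0$-regular and $\|D^2W_1\|\le L_0$. Define
$$W_{j+1}(x)=\begin{cases}\beta W_j((x-o_i)/\beta),&x\in Q_i,\\ W_1(x),&x\notin\bigcup_iQ_i.\end{cases}$$
The two formulas agree near $\partial Q_i$, and regularity is invariant under this rescaling. So $W_j$ is smooth and $L_0$-regular, with $\|D^2W_j\|\le L_0\beta^{1-j}$. Its zero set contains $J^j$ disjoint segments of length $\beta^j$ in $Q$.

Choose $j$ with $\beta^j\le\epsilon<\beta^{j-1}$, and extend $W_j$ periodically from $\{0\le s\le1\}$. Then $\Lambda\ge(J\beta)^j\ge\epsilon^{2-q}$. ∎

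**4) Proof of Lemma 4.** Replacing $Y$ by $Y(\rho\,\cdot)/\rho$, we may assume $\rho=1$. Then $\|D^2Y\|\le L$ everywhere, so Lemma 8 applies. Implied constants in this proof depend only on $q$.

*Step 1: nearly isometric coordinates.* Let $\delta$ be small and $V=\{\|Y\|<\delta\}$. The matrix function $A_0=(DY\,DY^\top)^{-1/2}$ is Lipschitz. Let $A$ and $\alpha$ be the mollifications of $A_0$ and $\alpha_Y$ at radius $\delta$. On $V$,
$$A=A_0+\mathcal O(\delta),\qquad\|DA\|=\mathcal O(1),\qquad\|D^2A\|+\|D^2\alpha\|=\mathcal O(1/\delta).$$
By (5), $\nabla\alpha$ is within $\mathcal O(\delta)$ of a unit vector in $\ker DY$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[\delta/2,\infty)$ and equals one on some interval $[0,\delta']$, with $|t\chi'(t)|+|t^2\chi''(t)|\le\delta$. A slowly varying function of $\ln t$ will do. Put
$$Z=Y+\chi(\|Y\|)(A-I)Y.$$
Then $Z=Y$ outside $V$. On $V$, the product rule gives
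$$DZ=\big((1-\chi)I+\chi A_0\big)DY+\mathcal O(\delta),\qquad\|Z\|\,\|D^2Z\|=\mathcal O(\delta),$$
and $\|Z\|$ is comparable to $\|Y\|$. The singular values of the leading term are convex combinations of $1$ and those of $DY$. They therefore lie in $[1/(5L_0),5L_0]$, and $Z$ is $L$-regular for small $\delta$.

Where $\|Y\|<\delta'$, the derivative of $\Phi=(\alpha,Z)$ is within $\mathcal O(\delta)$ of an orthogonal matrix. Fix $\delta$ small. Then fix $R=R(q)$ so small that $U=\{\|Z\|<2R\}$ lies in this region and $\|D^2\Phi\|\le1/R$ on $U$. The singular values of $D\Phi$ on $U$ lie in $[1/2,2]$.

*Step 2: inserting the folds.* With $W$ from Lemma 3, define
$$Y^\theta=R\,W(\Phi/R-\theta\mathbf e)\ \text{ on }U,\qquad Y^\theta=Z\ \text{ elsewhere}.$$
By Lemma 3(b), $Y^\theta=Z$ wherever $\|Z\|\ge R$, and $\{\|Y^\theta\|<R\}=\{\|Z\|<R\}$. On this last set, the singular values of $DY^\theta$ lie in $[1/(2L_0),2L_0]$, and
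$$\|D^2Y^\theta\|\le\frac{4\|D^2W\|+L_0}R\le\frac{5L_0}{R\epsilon},\qquad\|Y^\theta\|\,\|D^2Y^\theta\|\le5L_0.$$
All changes occur in $V$, where $\|Y\|,\|Y^\theta\|\le1$. This proves (a) and the first bound in (b). The gradient and Hessian of $\|W\|^2$ are bounded on $\{\|y\|\le1\}$, uniformly in $\epsilon$. Differentiating $g^\theta$ and $\nabla g^\theta$ in $\theta$ therefore gives the second bound.

*Step 3: position along the curve.* Translation by $\mathbf e$ preserves the zero curve of $W$ and has no fixed point. With a suitable orientation it therefore shifts arclength by $\Lambda$. Set
$$\tau(x,\theta)=\alpha_W\big(\Phi(x)/R-\theta\mathbf e\big)/\Lambda,$$
so that $\tau(x,\theta+1)=\tau(x,\theta)-1$.

The map $(x,\theta)\mapsto Y^\theta(x)$ is $\mathcal O(1)$-Lipschitz. So on the segment joining the two pairs in (c), we have $\|Y^\theta(x)\|=\mathcal O(c_0\epsilon)$. For small $c_0$, the argument of $\alpha_W$ stays in the tube of Lemma 8 and traces a path of length $\mathcal O(c_0\epsilon)$. By (5), $\tau$ changes by at most $\epsilon/\Lambda\le\epsilon^{q-1}$. ∎

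**5) Proof of Lemma 5.** Let $\omega_1,\omega_2,\omega_3$ be independent and uniform on $[-1,1]^p$. Put
$$\phi(x)=\big(1,(\cos\langle\omega_l,x\rangle,\sin\langle\omega_l,x\rangle)_{l\le3}\big)\in\mathbb R^7.$$
Independently, let $X\in\mathbb R^7$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Set $F=f+c\langle X,\phi\rangle$. For small $c$, the noise has mean zero, is $\ell/2$-smooth, and has gradient norm at most $\sigma$.

Fix query points $x\ne y$; the case $x=y$ needs only the constant feature. Put $\varrho=\min\{1,\|x-y\|_\infty\}$. Condition on all coordinates of $\omega_l$ except one at which $|x_j-y_j|$ is largest. This gives
$$P\big(|\sin(\langle\omega_l,x-y\rangle/2)|\le s\big)\le Cs/\varrho .$$
Hence $P(\|\phi(x)-\phi(y)\|\le s)\le(Cs/\varrho)^3$, and so $\mathbb E\|\phi(x)-\phi(y)\|^{-2}\le C/\varrho^2$.

Let $g=f'-f$. Given the frequencies, choose $v\in\mathbb R^7$ such that $c\langle v,\phi\rangle=g$ at both $x$ and $y$. To do so, take its last six coordinates parallel to $\phi(x)-\phi(y)$ and then adjust the first. Since $|g(x)-g(y)|\le C\varrho\|g\|_{C^1}$, we get $\mathbb E\|v\|^2\le C\|g\|_{C^1}^2$.

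Replacing $f$ by $f'$ has the same effect on the two answers as replacing $X$ by $X+v$. The square root of the density of $X$ is Lipschitz and compactly supported. So the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two answer laws is at least $1-C\|g\|_{C^1}^2$, whatever the query.

Conditioning successively on the history shows that the affinity after $nt$ adaptive queries is at least $1-Cnt\|g\|_{C^1}^2$. Finally, $\mathrm{TV}\le\sqrt{2(1-\text{affinity})}$. ∎

**6) Proof of Lemma 6.** Suppose that only $K\le1+d/2$ labels occur. Since $K$ is an integer, $K\le d$.

The hypothesis gives $\|Y_l^{v_l/M}(z(v)^l)\|\le Ch$ for each block $l$. It also gives $\|z(v)-z(v')\|\le2h$ for adjacent vertices with equal labels. For small $c_1$, Lemma 4(c) thus defines a vector
$$\mathbf t(v)=\big(\tau_l(z(v)^l,v_l/M)\big)_{l\le d}.$$
It satisfies $\mathbf t(v+Mj)=\mathbf t(v)-j$ for $j\in\mathbb Z^d$. Moreover, $\|\mathbf t(v)-\mathbf t(v')\|_\infty\le\epsilon^{q-1}$ for adjacent vertices with equal labels.

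Choose $o$ uniformly in $[0,1)^d$ and set $S(v)=\lfloor\mathbf t(v)+o\rfloor$ coordinatewise. In a unit cube of $\mathbb Z^d$, call coordinate $l$ *active* if $S_l$ differs at two vertices with the same label. Each coordinate is active with probability at most $K\epsilon^{q-1}$, independently of the others.

There are $M^d$ cubes up to periodicity, and $d-K+1\ge d/2$. By (3), the probability that some cube has more than $d-K$ active coordinates is at most
$$(2M)^d(K\epsilon^{q-1})^{d-K+1}\le(4dM^2\epsilon^{q-1})^{d/2}<1.$$
Fix an $o$ for which there is no such cube.

In each cube, the vertex values of $S$ lie in an affine space generated by one value per label and the active coordinate directions. Its dimension is at most $(K-1)+(d-K)=d-1$. The multilinear extension $S:\mathbb R^d\to\mathbb R^d$ therefore has an image of measure zero.

On the other hand, $S(v)+v/M$ is continuous and periodic, hence bounded. For any $w\in\mathbb R^d$, Brouwer's theorem gives a fixed point of $v\mapsto M(S(v)+v/M-w)$, and there $S(v)=w$. So $S$ is onto, which is a contradiction. ∎

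**7) Proof of Lemma 7.** Write $P_v=P_{f_v}$ and take $C_1$ large. Lemmas 4(b) and 5 and the first condition in (4) give $P_v(\Pi_t=\pi)\ge w/2$. So we can choose, periodically in $v$, an extension $\iota(v)$ of $\pi$ with $P_v(\Pi_{t'}=\iota(v))\ge w'$.

Apply Lemma 9 at time $t'$ with $h=c_1\rho\epsilon$, and let $z(v)=z_{f_v}(\iota(v))$. The third condition in (4) gives $P_v(\mathcal B_{f_v})\le w'/4$. The second gives $\mathrm{TV}(P_v,P_{v'})\le w'/4$ up to time $t'$ for adjacent $v,v'$. Hence
$$P_v(\mathcal B_{f_v}\cup\mathcal B_{f_{v'}})\le3w'/4.$$
If $\iota(v)=\iota(v')$, some execution has this transcript and avoids both events. Its $\bar x_{t'}$ is the point required in Lemma 6, which now gives the claim. ∎

### C. Proof of Theorem 1

(i) Start a run at the origin with radius $r_0$. Stop after $m$ stages, or earlier if the slack falls below $\lambda_*$. By (2), the final radius $r$ satisfies
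$$r\sqrt T\le\max\big\{\lambda_*,\ (r_0\sqrt T)^{e^{-m/(16\kappa)}}\big\}.$$
Lemma 2 gives the error bound. There are at most $(p+1)^m$ transcripts.

(ii) Suppose that $2^{B(T)}\le N=1+d/2$ for arbitrarily large $T$. Apply Lemma 7 to the straight objective, with $t=0$, $t'=T$, $w=1$ and $\rho=\rho_*$. Take $M=\lceil C\sqrt T\rceil$ and $\epsilon=CT^{-a/2}$ for a large constant $C$. Since $a(q-1)>4$, conditions (3) and (4) hold for large $T$. The lemma produces more than $N$ transcripts, a contradiction. ∎

### D. Proof of Theorem 2

(i) Put $a'=(1+a)/2$ and $T_{j+1}=\lceil T_j^{a'/a}\rceil$, with $T_1$ so large that $T_{j+1}\ge2T_j$ for all $j$. During $(T_j/2,T_j]$, execute the protocol of Theorem 1 afresh, with horizon $T_j$ and $m=\lceil16\kappa\ln\frac2{1-a}\rceil$.

Report its result at the times $T\in[T_j,T_{j+1})$, and report the origin before $T_1$. The error is at most $CT_j^{-a'}\le CT^{-a}$. The number of runs begun by time $T$ is at most $\ln\ln T/\ln(a'/a)+\mathcal O(1)$.

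(ii) Let $\mathcal E_t\le At^{-a}$ for all $t$, and let $T$ be large. We may assume $B(T)\le(\ln\ln T)^2$, since otherwise the bound is immediate. Put
$$N=2^{B(T)},\qquad t_0=\lceil e^{(\ln\ln T)^4}\rceil,\qquad t_{k+1}=\lfloor t_k^{2/a-1}\rfloor,\qquad w_k=(2N)^{-k-1}.$$
The largest $m$ with $t_m\le T$ is $(1+o(1))\ln\ln T/\ln(2/a-1)$. Uniformly for $k\le m$, we have $w_k=t_0^{-o(1)}$. Define
$$\begin{aligned}
\rho_k&=\frac{w_k}{C_1\sqrt{t_k}}=t_k^{-1/2+o(1)},\\
\epsilon_k&=\frac{C_1}{\rho_k}\sqrt{At_{k+1}^{-a}/w_{k+1}}=t_k^{-(1-a)/2+o(1)},\\
M_k&=\big\lceil C_1\rho_k\sqrt{t_{k+1}}/w_{k+1}\big\rceil=t_k^{(1-a)/a+o(1)}.
\end{aligned}$$
These choices satisfy (4). They satisfy (3) because $q-1>4/a$. Also,
$$c_0\rho_k\epsilon_k=t_{k+1}^{-a/2+o(1)}\ge\rho_{k+1}.$$

Call a transcript at time $t_k$ *live* if it has probability at least $w_k$ under some $\rho_k$-admissible objective. The straight objective provides a live transcript at time $t_0$. By Lemma 7, each live transcript at time $t_k$ with $k<m$ has more than $1+d/2$ live extensions. Extensions of different transcripts are different. Hence $2^{B(T)}\ge(1+d/2)^m$. ∎

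### E. Proof of Theorem 3

(i) For $k\ge1$, execute run $k$ with horizon $4^k$ during $(4^k/2,4^k]$, until the slack falls below $\lambda_*$. Report its result during $[4^k,4^{k+1})$. The agents store the starting state of each run and the state after each stage.

Let $J(k)$ be the largest power of two dividing $k$. If $k=J(k)$, run $k$ starts at the origin with radius $r_0$. Otherwise it starts at the first stored state of run $k-J(k)$ whose slack in that run is below $\lambda_*2^{J(k)}$.

In both cases, the starting slack is at most $C4^{J(k)}$. By (2), run $k$ has $\mathcal O(1+\log J(k))$ stages. Since $\sum_{k\le K}\log_2J(k)\le K$, we get $B(T)=\mathcal O(\log T)$.

Now consider the chain of stages leading to the result of run $k$. It passes through runs $k_0=k$ and $k_{i+1}=k_i-J(k_i)$. The numbers $J(k_i)$ are increasing powers of two, so $k-k_{i+1}<2J(k_i)$.

A stage of this chain in run $k_{i+1}$ has slack $\lambda\ge2^{J(k_i)}$. Its radius $r$ therefore satisfies
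$$\lambda\le r2^k=\lambda2^{k-k_{i+1}}\le\lambda^3.$$
Stages in run $k$ itself have $r2^k=\lambda$. Lemma 2 gives error $\mathcal O(4^{-k})$.

(ii) Use one block, so that $d=1$ and $q=6$. Let $\mathcal E_t\le A/t$ for all $t$. Put
$$t_k=D^k,\qquad\rho_k=\frac M{C_2\sqrt{t_{k+1}}},\qquad\epsilon=\frac{C_3}{\sqrt M},\qquad h_k=c_1\rho_k\epsilon.$$
Choose the constants in the following order.

1. Choose $C_2$ so that adjacent refinements at scale $\rho_k$ are within TV distance $1/4$ over $t_{k+1}$ iterations. This is possible by Lemmas 4(b) and 5.
2. Choose $C_3$ so that $\mathcal E_{t_{k+1}}/h_k^2\le1/(12M)$. This does not depend on $M$.
3. Choose $M$ so large that $\epsilon<1$ and (3) holds.
4. Choose the integer $D$ so large that $\rho_{k+1}\le c_0\rho_k\epsilon$. Require also that successive refinements at the scales $\rho_k,\rho_{k+1},\dots$ change the law of the first $t_k$ iterations by at most $1/(24M^2)$ in total. This is possible because that change is at most $C\sqrt{t_k}\sum_{j\ge k}\rho_j\le CM/\sqrt D$.

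Fix $k_0$ with $\rho_{k_0}\le\rho_*$. Fix $m>k_0$; we may assume $B(t_m)<\infty$.

*Claim.* Let $k_0\le k<m$, let $f$ be $\rho_k$-admissible, and let $\varphi$ be any function of $\Pi_{t_k}$. Then some $v$ satisfies
$$P_{f_v}\big(\Pi_{t_{k+1}}\ne\varphi(\Pi_{t_k})\big)>\frac1{12M}.$$

Suppose not. Let $\mathcal A_v$ be the union of this misprediction event and the event $\mathcal B_{f_v}$ of Lemma 9, taken at time $t_{k+1}$ with $h=h_k$. Then $P_{f_v}(\mathcal A_v)\le1/(6M)$.

Let $\tilde P_v$ be the law obtained by answering the first $t_k$ iterations from $f$ and the remaining ones from $f_v$. Choice 4 gives $\tilde P_v(\mathcal A_v)\le1/(4M)$. The law of $\Pi_{t_k}$ under $\tilde P_v$ does not depend on $v$. So some $\pi$ satisfies
$$\sum_{v=0}^{M-1}\tilde P_v(\mathcal A_v\mid\Pi_{t_k}=\pi)\le\frac14.$$
Given $\pi$, the state at time $t_k$ has the same law for all $v$. By choice 1, the conditional laws for adjacent $v,v'$ are within TV distance $1/4$. Hence some execution with $\Pi_{t_k}=\pi$ avoids $\mathcal A_v\cup\mathcal A_{v'}$.

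The points $z(v)=z_{f_v}(\varphi(\pi))$ then satisfy the hypothesis of Lemma 6 with a single label. This contradiction proves the claim.

Now start with the straight objective and refine it successively at the scales $\rho_{k_0},\dots,\rho_{m-1}$. Use independent uniform indices $v_k\in\{0,\dots,M-1\}$, and execute the protocol on the resulting random objective.

By the claim and choice 4, any predictor of $\Pi_{t_{k+1}}$ from $\Pi_{t_k}$ and $(v_j)_{j<k}$ errs with probability at least
$$\frac1{12M^2}-\frac1{24M^2}=\frac1{24M^2}.$$
A distribution whose largest atom is $p_{\max}$ has entropy at least $-\log_2p_{\max}\ge1-p_{\max}$. The chain rule for the entropy $H$ therefore gives
$$B(t_m)\ge H(\Pi_{t_m})\ge\sum_{k=k_0}^{m-1}H\big(\Pi_{t_{k+1}}\mid\Pi_{t_k},(v_j)_{j<k}\big)\ge\frac{m-k_0}{24M^2}.$$
Since $B$ is nondecreasing and $t_m=D^m$, we conclude that $B(T)=\Omega(\log T)$. ∎

## REFERENCES

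[1] H. Wang, X. Yi, and Y. Hong, "Compressed zeroth-order algorithm for stochastic distributed nonconvex optimization," arXiv:2503.23426, 2025.

[2] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[3] H. Wang, X. Yi, Y. Hong, and M. Liwang, "Heterogeneous distributed zeroth-order nonconvex optimization with communication compression," arXiv:2602.08659, 2026.

[4] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[6] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *COLT*, 2021.

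[7] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir, "Reproducibility in optimization: Theoretical framework and limits," arXiv:2202.04598, 2022.

[8] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[9] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," arXiv:2304.02240, 2023.

[10] Z. Chase, S. Moran, and A. Yehudayoff, "Replicability and stability in learning," arXiv:2304.03757, 2023.

[11] W. M. Hoza and A. R. Klivans, "Preserving randomness for adaptive algorithms," arXiv:1611.00783, 2016.

[12] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," in *NeurIPS*, 2013.

[13] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[14] N. Boumal, C. Criscitiello, and Q. Rebjock, "Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares," arXiv:2604.07972, 2026.

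[15] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.
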